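# Asset Prices in Products of Combinatorial Auction Structures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Assets sold at auction are often indexed by two attributes, such as frequency block and region. A designer can choose a family of allowed combinations for each attribute and accept bids on their products. Call a family *priceable* if market-clearing prices on individual assets exist for all bids. We show that a product is priceable exactly when both factors are priceable and their conflict graphs avoid six types of pairs of induced subgraphs. Equivalently, we characterize the perfect strong products of graphs. We also prove a dichotomy. Fix one priceable factor, and let the other be any priceable family with conflict graph in a given class that contains the bipartite graphs and is closed under gluing at a vertex. Then either all the products are priceable or winner determination is NP-hard.

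## 1 Introduction

A spectrum licence covers a frequency block in a region, and a transmission right covers a line during a period. Synergies can arise along either attribute. It is therefore natural to decide which sets of blocks and which sets of regions may be named, and then to accept bids of the form "these blocks in those regions."

Rothkopf, Pekeč and Harstad [14] identified families of allowed combinations, including nested families and intervals, for which winning bids are easy to find. Products lie behind several of their examples. Their rows and columns belong to a product of two nested families and are manageable. Their $2\times2$ squares form a product of two families of intervals and are intractable. Their row-and-column method fails for the edges of a cube, which belong to a product of three nested families. These examples raise a general question: which structures can safely be multiplied?

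We take "safely" to mean that prices on individual assets always support an optimal outcome. Winners can then be found by linear programming, and any losing bidder can verify the result by adding up prices.

Multiplication can destroy this property. Suppose there are two blocks and three consecutive regions $x,y,z$. Bids of one dollar are made for both blocks in $x$, block 1 in $xy$, block 1 in $yz$, both blocks in $z$, and block 2 in $xyz$. At most two can be accepted. No asset occurs in more than two bids, so prices covering all five must total at least $5/2$. Yet the sets of blocks are nested and the sets of regions are intervals.

This paper answers the question for arbitrary families. After some background, we exhibit six obstructions and prove that there are no others (Theorem 6). We then reduce the answer to three cases when both factors allow all singletons (Theorem 8). Finally, we give a minimum-cut algorithm for one class of products (Theorem 9) and prove the dichotomy stated in the abstract (Theorem 10).

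## 2 Additional Background - Prices and Perfect Products

Bikhchandani and Mamer [1] related equilibrium prices to integral solutions of a linear program. Nisan [10] applied this approach to nested and interval bids. De Vries and Vohra [18] survey its connection with perfect graphs. For particular products, Ruhl, Sundararajan and Yan [15] gave a dynamic program for two nested families and proved NP-hardness for three. Vangerven, Goossens and Spieksma [17] treated assets arranged in a fixed number of rows.

The graph problem to which our question leads is old. Ravindra and Parthasarathy [13] characterized perfect Cartesian and tensor products, and Ravindra [12] studied strong, or normal, products. We know [12] only at second hand. The results we can attribute to it are partial, and include a sufficient condition covering two nested families. Dervovic [6] describes these papers in passing as finding all perfect strong products, but we know of no statement of a general criterion. We claim no priority for the individual odd cycles in Section 4. Our main contribution is the proof that the list is complete.

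## 3 Formulation of the Problem

A **family** $\mathcal B$ is a nonempty collection of nonempty subsets of a finite set $X$ of assets. As in [14], $w(B)\ge0$ is the highest bid on $B\in\mathcal B$. An **outcome** is a collection of disjoint members, and $\mathcal C_{OPT}$ is an outcome of maximum revenue.

We call $\mathcal B$ **priceable** if for every $w$ there are prices $p(x)\ge0$ with
$$\sum_{x\in B}p(x)\ge w(B)\quad(B\in\mathcal B),\qquad \sum_{x\in X}p(x)=w(\mathcal C_{OPT}).$$
At such prices each winning bid equals the price of its combination, and unsold assets are free.

The **product** of two families is $\mathcal A\times\mathcal B=\{A\times B:A\in\mathcal A,\ B\in\mathcal B\}$. The **conflict graph** $G(\mathcal B)$ has vertex set $\mathcal B$, with two members adjacent when they meet. A family is **Helly** if any pairwise meeting members have a common asset.

Write $u\approx v$ when two vertices are equal or adjacent. The **strong product** $G\boxtimes H$ has vertex set $V(G)\times V(H)$, with $(g,h)\approx(g',h')$ exactly when $g\approx g'$ and $h\approx h'$. A graph is **perfect** if each induced subgraph has chromatic number equal to its clique number.

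**Observation 1** *A family is priceable if and only if it is Helly and its conflict graph is perfect. The product $\mathcal A\times\mathcal B$ is priceable if and only if both factors are priceable and $G(\mathcal A)\boxtimes G(\mathcal B)$ is perfect.*

**Proof:** By linear programming duality, $\mathcal B$ is priceable exactly when the polytope
$$\Big\{y\ge0:\ \sum_{B\ni x}y_B\le1\ \text{ for all }x\in X\Big\}$$
has integral vertices. The first assertion is thus the theorem of Lovász and Chvátal [9, 4] on integral packing polytopes. Products of sets intersect coordinatewise. Hence $G(\mathcal A\times\mathcal B)=G(\mathcal A)\boxtimes G(\mathcal B)$, and the product is Helly exactly when both factors are. Each factor graph is an induced subgraph of the strong product. ∎

From now on, one graph **contains** another if it has it as an induced subgraph. We write $P_k$ and $C_k$ for the path and cycle on $k$ vertices. A **hole** is an induced cycle of length at least four, and an **antihole** is the complement of one.

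A **parity graph** is one in which any two induced paths with the same ends have lengths of the same parity. The **gem**, consisting of $P_4$ and a vertex adjacent to all of it, is not a parity graph.

A **co-component** is a component of the complement. Vertices in different co-components are adjacent. A **module** is a vertex set $M$ such that each vertex outside $M$ is adjacent to all or none of $M$. A **split** is a partition of the vertices into $U,U'$, each of size at least two, such that the edges between them are exactly all pairs between some $F\subseteq U$ and some $F'\subseteq U'$.

We use the following published results.

- **(F1)** A graph is perfect if and only if it contains no odd hole and no odd antihole [3].
- **(F2)** Replacing vertices by cliques preserves perfection [9].
- **(F3)** A graph with at least two vertices and no induced $P_4$ is disconnected or has disconnected complement [16].
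- **(F4)** Parity graphs are perfect. A connected parity graph that is neither complete nor bipartite has a split [2, 5].
- **(F5)** In a graph with no hole and no gem, all induced paths with the same ends have the same length [8].

## 4 Product Structures Without Prices

Five more graphs are needed.

- The **claw** has center $c$ and leaves $a,b,d$.
- The **dart** is the claw with a further vertex $e$ adjacent to $b,c,d$.
- The **net** is a triangle $y_1y_2y_3$ with a pendant vertex $x_i$ at each $y_i$.
- The **bull** is the net without $x_3$.
- The graph $W$ consists of a four-cycle $0,1,2,3$, a vertex $a$ with no neighbor on that cycle, and a vertex $c$ adjacent to all five.

Two graphs **have a forbidden pair** if, for some row below, one contains the first entry and the other contains the second.

| Row | First graph | Second graph |
|---|---|---|
| 1 | $P_3$ | any graph that is not a parity graph |
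| 2 | $P_4$ | $P_4$ |
| 3 | $C_4$ | any hole |
| 4 | claw | net |
| 5 | dart | bull |
| 6 | $W$ | $P_5$ |

Every graph in the table contains $P_3$. All except $P_3$, the claw and the dart contain $P_4$ or $C_4$.

**Theorem 2** *If $G$ and $H$ have a forbidden pair, then $G\boxtimes H$ contains an odd hole.*

**Proof:** We list a hole for each row, in cyclic order. Paths and cycles are numbered consecutively from 0 unless otherwise labelled.

1. Let $P_3$ be $a,c,b$. Take induced paths $x,p_1,\dots,p_{s-1},y$ and $x,q_1,\dots,q_{t-1},y$ with $s+t$ odd. Necessarily $s,t\ge2$. The hole is
$$(c,x),(a,p_1),\dots,(a,p_{s-1}),(c,y),(b,q_{t-1}),\dots,(b,q_1).$$
2. $(1,0),(2,0),(3,1),(2,2),(1,3),(0,2),(0,1)$.
3. An odd hole in a factor is already a hole in the product. For $C_k$ with $k$ even, take $(0,0),(1,1),(2,1),(3,2),(3,3),\dots,(3,k-1)$.
4. $(c,x_1),(a,y_1),(a,y_2),(c,x_2),(d,y_2),(d,y_3),(c,x_3),(b,y_3),(b,y_1)$.
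5. $(c,x_1),(a,y_1),(a,y_2),(c,x_2),(d,y_2),(e,y_3),(b,y_1)$.
6. $(c,0),(0,1),(1,2),(2,2),(3,3),(c,4),(a,3),(a,2),(a,1)$.

In each list, two entries are related by $\approx$ in both coordinates exactly when they are cyclically consecutive. ∎

## 5 Product Structures With Prices

To prove the converse, we first locate the place where a parity graph allows a closed walk to have odd length.

A **junction** of a graph is a partition of its vertices into parts $V_1,\dots,V_m$, with nonempty subsets $F_i\subseteq V_i$ of **frontier** vertices, such that two vertices in different parts are adjacent exactly when both are frontier vertices. An edge between different parts is **crossing**.

**Lemma 3** *For every closed walk of odd length in a connected parity graph $H$, there is a junction in which the walk has an odd number of crossing steps.*

**Proof:** We use induction on $|V(H)|$. The graph is not bipartite. If it is complete, use singleton parts. Otherwise (F4) gives a split $U,U'$, with sets $F,F'$ that are nonempty by connectedness.

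Contract $U'$ to one vertex $u'$. The resulting graph $H_U$ is smaller, connected, and isomorphic to an induced subgraph of $H$. Dropping the steps inside $U'$ turns the walk into a closed walk in $H_U$, possibly of length zero. Do the same with $U$ and $U'$ exchanged.

Steps between $U$ and $U'$ are even in number and survive in both walks. Every other step survives in exactly one. So one of the two walks is odd, say the one in $H_U$.

Take a junction for that walk. Replace $u'$ by $U'$ in its part, and make the vertices of $F'$ frontier vertices if $u'$ was one. This is a junction of $H$ with the same number of crossing steps. ∎

In the next two lemmas, $C$ is a cycle of length $k\ge5$, and $G,H$ are graphs on $V(C)$ **whose common edges are exactly the edges of $C$**. Thus both are connected, and two nonconsecutive vertices that are adjacent in one are nonadjacent in the other.

**Lemma 4** *Suppose $G$ contains no $P_4$. Let $M$ be a module of $H$, and suppose some maximal subpath of $C$ inside $M$ has $s$ vertices, where $2\le s\le k-3$. Then $G$ contains $C_4$. If moreover $H$ has no hole, then $G$ contains $W$ and $H$ contains $P_5$.*

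**Proof:** Number $C$ as $x_0,\dots,x_{k-1}$ so that the subpath is $x_1,\dots,x_s$. The vertices $x_0,x_{s+1}$ lie outside $M$ and are adjacent in $H$ to all of $M$. Hence their only $G$-neighbors on the subpath are $x_1$ and $x_s$, respectively.

Take a shortest path from $x_1$ to $x_s$ in $G[\{x_1,\dots,x_s\}]$. Prefixing $x_0$ leaves it induced, so $x_1x_s\in E(G)$. Since $x_0,x_1,x_s,x_{s+1}$ is not an induced path, these vertices induce a four-cycle $Q$ in $G$.

The vertices $x_0,x_{s+1}$ are not consecutive on $C$, so they are nonadjacent in $H$. Suppose now that $H$ has no hole. Then $M$ is a clique of $H$, since two nonadjacent members would form a hole with $x_0,x_{s+1}$. Let $R=\{x_{s+2},\dots,x_{k-1}\}$. We claim:

$(*)$ *A vertex $y\in R$ adjacent to $x_1$ in $H$ has no $G$-neighbor in $Q$.*

Since $M$ is a module and a clique, $y$ is also adjacent to $x_s$ in $H$. So in $G$ it is adjacent to neither $x_1$ nor $x_s$. An edge of $G$ from $y$ to $x_0$ or $x_{s+1}$ would then form a $P_4$ with $x_1,x_s$. This proves $(*)$.

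Such a vertex $y$ exists. Otherwise $x_1$ would form a hole in $H$ with a shortest path from $x_{s+1}$ to $x_0$ through $R$. By $(*)$, the set $Q\cup\{y\}$ lies in one co-component of $G$. By (F3) there is another co-component, and any of its vertices completes a copy of $W$.

Finally, $x_{k-1}$ and $x_{s+2}$ have $G$-neighbors in $Q$, so neither is adjacent to $x_1$ in $H$. Consider the walk
$$x_{k-1},\ x_0,\ x_1,\ x_{s+1},\ x_{s+2}$$
in $H$. An edge $x_{k-1}x_{s+1}$ or $x_0x_{s+2}$ would give a hole of length four. In particular, the two ends are distinct. An edge between them would then give a hole of length five. So the walk is an induced $P_5$. ∎

**Lemma 5** *If $k$ is odd, $G$ contains no $P_4$, and $H$ is a parity graph, then $G,H$ have a forbidden pair from rows 3–6.*

**Proof:** Apply Lemma 3 to $C$ in $H$. In this proof, crossing edges are always edges of $C$. Their number is odd, and each part is incident with an even number of them. Hence there are at least three parts.

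Call a part **deep** if it has a nonfrontier vertex. A maximal subpath of $C$ that lies in one part and contains a nonfrontier vertex is a **long segment**. Its ends are distinct frontier vertices, so it has at least three vertices. In particular, each deep part has a frontier vertex adjacent in $H$ to a nonfrontier vertex. It follows that:

$(**)$ *If two parts are deep, $H$ contains a bull. If three are deep, $H$ contains a net.*

Let $M$ be the union of the parts that are not deep. It is a module of $H$, possibly empty.

*Case 1: No part is deep.* The complement of $H$ is disconnected. An induced $P_4$ would lie in one co-component and form a gem with a vertex of another. So neither $G$ nor $H$ contains $P_4$. Using only this fact, we show that both contain $C_4$, which gives row 3. By symmetry it suffices to treat $G$.

Suppose $G$ contains no $C_4$. Then at most one of its co-components has more than one vertex. By (F3), some vertex $r$ is therefore adjacent in $G$ to all others. Its only $H$-neighbors are its neighbors $u,v$ on $C$.

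The remaining $k-3$ vertices form a connected set $M'$ in $H$, in which $u$ has a neighbor. If $u$ also had a nonneighbor there, an edge $yz$ of $H[M']$ would give an induced path $r,u,y,z$. Thus $u$, and likewise $v$, is adjacent to all of $M'$. So $M'$ is a module of $H$, and Lemma 4 gives a $C_4$ in $G$, a contradiction.

*Case 2: Some part is deep, and some edge of $C$ lies in $M$.* A maximal subpath in $M$ through that edge misses a long segment, so it has between 2 and $k-3$ vertices. Lemma 4 gives row 3 or row 6.

*Case 3: No edge of $C$ lies in $M$.* Exactly $2|M|$ crossing edges have an end in $M$. Since the total is odd, some crossing edge joins two deep parts, say $V_1,V_2$. By $(**)$, $H$ contains a bull. We may assume that $G$ contains no dart, since otherwise row 5 applies.

We first show that all frontier vertices lie in one co-component of $G$. Frontier vertices in different parts are nonadjacent in $G$ unless they are consecutive on $C$. Take long segments in $V_1$ and $V_2$, with ends $u,u'$ and $v,v'$. At most one of $uv,uv',u'v,u'v'$ is an edge of $C$, for otherwise $C$ would consist of the two segments and miss a third part. Hence these four vertices lie in one co-component $D$.

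Any other frontier vertex $z$ lies outside one of $V_1,V_2$, say outside $V_2$. It cannot be consecutive with both $v$ and $v'$, since $C$ would again meet only two parts. Thus $z\in D$.

By (F3), $G[D]$ is disconnected and there is a vertex $c\notin D$. This vertex is adjacent in $G$ to all of $D$. Each component of $G[D]$ is a clique. Otherwise an induced $P_3$ in it, a vertex of another component, and $c$ would form a dart.

Every crossing edge lies in one of these cliques. Within a clique, any two frontier vertices from different parts are adjacent in both $G$ and $H$, and so are consecutive on $C$. The crossing edges in a clique, if there are any, therefore form a complete multipartite subgraph of $C$. Since $k\ge5$, this is either one edge, which we call **lone**, or a path of two edges joining the same two parts.

Discard the two-edge paths. The number of lone edges is odd, and each part is still incident with an even number of them. So the lone edges form a loopless multigraph on the parts that decomposes into cycles, one of which is odd. That cycle has at least three edges and at least three parts.

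Its edges lie in different cliques of $G[D]$, which gives a claw with center $c$. Its parts are deep, because a vertex of $M$ has two crossing edges in its clique and so is not on a lone edge. By $(**)$, $H$ contains a net. This is row 4. ∎

**Theorem 6** *The strong product of two perfect graphs is perfect if and only if they have no forbidden pair. Consequently, $\mathcal A\times\mathcal B$ is priceable if and only if $\mathcal A$ and $\mathcal B$ are priceable and their conflict graphs have no forbidden pair.*

**Proof:** Necessity is Theorem 2. Let $G,H$ be perfect with no forbidden pair. The components of $G\boxtimes H$ are products of components, so we may assume that both factors are connected. If one is complete, (F2) applies. Otherwise both contain $P_3$, and both are parity graphs by row 1. By row 2 we may assume that $G$ contains no $P_4$.

Suppose the product is imperfect. By (F1), some vertices $(g_i,h_i)$, $i\in\mathbb Z_k$, induce an odd hole or an odd antihole, numbered cyclically. Define $G'$ on $\mathbb Z_k$ by joining distinct $i,j$ when $g_i\approx g_j$. Define $H'$ similarly. Their common edges are exactly those of the hole or antihole.

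Indices with $g_i=g_j$ have the same closed neighborhood in $G'$. No graph in rows 2–6, and no path with at least three vertices, has two vertices with the same closed neighborhood. Induced copies of these graphs in $G'$ therefore map to induced copies in $G$, and likewise for $H'$. It follows that $G',H'$ are parity graphs with no forbidden pair, and that $G'$ contains no $P_4$.

Lemma 5 now excludes an odd hole. An antihole of length five is a hole, so an antihole with $k\ge7$ remains. Every nonedge of $G'$ or $H'$ is then a pair $\{i,i+1\}$, and each such pair is a nonedge of at least one of them.

Neither graph has three successive nonedges, say $01,12,23$, since $2,0,3,1$ and $2,4,1$ would be induced paths of different parity. So in each graph the nonedges form disjoint paths with at most two edges each. Nonedges from two different paths give an induced $C_4$. By row 3, one of the graphs therefore has at most one such path. The other has at least $k-2\ge3$ successive nonedges, a contradiction.

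The assertion about families follows from Observation 1. ∎

The theorem also settles products with more attributes.

**Corollary 7** *A product of finitely many families is priceable if and only if every factor is priceable, at most two factors have conflict graphs containing $P_3$, and, if two do, those two graphs have no forbidden pair.*

**Proof:** A graph without $P_3$ belongs to no forbidden pair, so a priceable factor with such a conflict graph has no effect on priceability. In $P_3\boxtimes P_3$, the induced paths $(0,0),(1,1),(2,2)$ and $(0,0),(0,1),(1,2),(2,2)$ have different parity. Row 1 therefore excludes a third factor containing $P_3$. Theorem 6 covers the remaining cases. ∎

## 6 Structures Containing All Singletons

Most auctions allow bids on single assets. The classification then has a simple description in terms of the combinations themselves.

Two sets **overlap** if they meet and neither includes the other. A **tree structure** [14] is a family with no overlapping members. A family is **$\gamma$-acyclic** (Fagin [7]) if its conflict graph has no hole and, whenever members $B,B'$ overlap, no member meets both $B-B'$ and $B'-B$. For example, the singletons and edges of a tree form a $\gamma$-acyclic family. The family of all intervals on three assets does not.

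**Theorem 8** *Let $\mathcal A$ and $\mathcal B$ each contain all singletons and at least one larger set. Then $\mathcal A\times\mathcal B$ is priceable if and only if, after possibly exchanging the factors, one of the following holds.*

*(a) Both are tree structures.*

*(b) The nonsingleton members of $\mathcal A$ are disjoint doubletons, and $\mathcal B$ is $\gamma$-acyclic.*

*(c) The nonsingleton members of $\mathcal A$ are disjoint, $\mathcal B$ is $\gamma$-acyclic, and among any three members of $\mathcal B$ with a common asset, one lies in the union of the other two.*

**Proof:** We first show that a family containing all singletons is $\gamma$-acyclic exactly when it is Helly and its conflict graph is a parity graph.

Suppose the conflict graph is a parity graph. If $B_0,\dots,B_{k-1}$ is a hole, choose $z\in B_0\cap B_1$. There are induced paths of lengths 2 and $k-2$ from $B_0$ to $B_2$, and of lengths 2 and $k-1$ from $\{z\}$ to $B_2$. This is impossible. If $B,B'$ overlap and a member $B''$ contains $x\in B-B'$ and $y\in B'-B$, then $\{x\},B'',\{y\}$ and $\{x\},B,B',\{y\}$ are induced paths of different parity. So the family is $\gamma$-acyclic.

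Conversely, suppose it is $\gamma$-acyclic. A minimal violation $B_1,\dots,B_r$ of the Helly property has $r\ge3$, and for each $i$ some asset $x_i$ belongs to all these sets except $B_i$. Then $B_1,B_2$ overlap and $B_3$ meets both differences. So the family is Helly.

If $B''$ formed a gem with an induced path $B_1,B_2,B_3,B_4$, the Helly property would give assets in $B''\cap B_1\cap B_2$ and $B''\cap B_3\cap B_4$. These lie in $B_2-B_3$ and $B_3-B_2$, a contradiction. By (F5), the conflict graph is a parity graph.

We also need three elementary facts about families containing all singletons.

- Two overlapping members, with singletons from their intersection and both differences, induce a bull and hence a $P_4$. The conflict graph of a tree structure contains neither $P_4$ nor $C_4$, since either would force two members to overlap. In particular, tree structures are $\gamma$-acyclic.
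- If one nonsingleton member properly includes another, they form a dart with two singletons from the smaller set and one from the difference. If the nonsingleton members are disjoint, the conflict graph is a disjoint union of stars. It then contains no dart, and contains a claw exactly when some member has size at least three.
- The conflict graph of a Helly family contains a net exactly when three members have a common asset and each has an asset outside the other two.

Now suppose the product is priceable. Both conflict graphs contain $P_3$, so both families are $\gamma$-acyclic by row 1. By row 2, one of them, say $\mathcal A$, is a tree structure. If $\mathcal B$ is not, row 5 makes the nonsingleton members of $\mathcal A$ disjoint, and row 4 gives (b) or (c).

Conversely, in each case both families are $\gamma$-acyclic, and so are priceable by (F4) and Observation 1. The only graphs in the table that $G(\mathcal A)$ can contain are $P_3$, the claw and the dart. Whenever one occurs, the facts above exclude its partner from $G(\mathcal B)$. Theorem 6 applies. ∎

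## 7 Manageable Product Structures

In this section families are listed explicitly. For every priceable product, $\mathcal C_{OPT}$ can be found in polynomial time as an optimal vertex of the polytope in Observation 1.

One case allows a more transparent method. Let $\mathcal A$ be a tree structure, and let $\mathcal B$ be the union of two families, each consisting of disjoint sets. For example, $\mathcal A$ might be a hierarchy of regions and $\mathcal B$ the channels of two rival band plans. The **children** of $A\in\mathcal A$ are the maximal members properly included in $A$.

INPUT: $w(A\times B)$ for all $A\in\mathcal A$ and $B\in\mathcal B$.

1. For each $B$, process the sets $A$ in order of increasing size. Let $s$ be the sum of $f(A',B)$ over the children $A'$ of $A$. Set $f(A,B):=\max\{w(A\times B),s\}$ and $\Delta(A,B):=f(A,B)-s$.
2. Form a graph $\Gamma$ on the pairs $(A,B)$. Join $(A,B)$ to $(A',B')$ when $B\ne B'$ and $A\times B$ meets $A'\times B'$.
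3. Find an independent set $I$ of $\Gamma$ with maximum $\Delta$-weight.
4. For each $B$ and each maximal $A$ with $(A,B)\in I$, accept the bids attaining $f(A,B)$ in Step 1.

**Theorem 9** *If $\mathcal A$ is a tree structure and $\mathcal B$ is a union of two families of disjoint sets, the algorithm finds $\mathcal C_{OPT}$ in polynomial time using one minimum-cut computation.*

**Proof:** The two families making up $\mathcal B$ give a bipartition of $\Gamma$. Step 3 is therefore the standard minimum-cut problem for weighted independent sets in a bipartite graph. By induction,
$$f(A,B)=\sum_{A'\in\mathcal A,\ A'\subseteq A}\Delta(A',B).$$
The sets $A\times B$ used in Step 4 are disjoint, and $\Delta\ge0$. So the algorithm produces an outcome with revenue at least $\Delta(I)$.

Given any outcome $\mathcal C$, take all pairs $(A',B)$ with $A'\subseteq A$ for some $A\times B\in\mathcal C$. They form an independent set of weight $\sum_{A\times B\in\mathcal C}f(A,B)\ge w(\mathcal C)$. Hence $\Delta(I)\ge w(\mathcal C)$. ∎

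For broad classes of second factors, the loss of prices also brings intractability. **Gluing** two disjoint graphs means identifying a vertex of one with a vertex of the other. The bipartite graphs, the parity graphs and the perfect graphs are each closed under gluing.

**Theorem 10** *Fix a priceable family $\mathcal A$ and a class $\mathcal K$ of graphs that contains all bipartite graphs and is closed under gluing. Let $\mathcal B$ range over the priceable families with $G(\mathcal B)\in\mathcal K$. If every such $\mathcal A\times\mathcal B$ is priceable, then $\mathcal C_{OPT}$ can be found in polynomial time. Otherwise finding it is NP-hard, even when all bids are 0 or 1.*

**Proof:** Only hardness remains. By Theorem 6, $G=G(\mathcal A)$ has a forbidden pair with some fixed perfect graph $H_0\in\mathcal K$.

We reduce from maximum independent set in a graph $J$. As Poljak [11] observed, inserting $2r$ vertices into an edge raises the independence number by exactly $r$. We shall construct a perfect graph $H\in\mathcal K$ such that $G\boxtimes H$ contains $J$ with a fixed even number of vertices inserted into each edge.

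First suppose $G$ contains $P_4$ or $C_4$, numbered $0,1,2,3$. Form the bipartite graph $H$ by replacing each edge $uv$ of $J$ with a path $u,p_1,\dots,p_5,v$. For this edge select
$$(0,u),(1,p_1),(2,p_1),(3,p_2),(2,p_3),(1,p_4),(0,p_5),(0,v).$$
Since $0\not\approx2$ and $1\not\approx3$, this is an induced path with six inner vertices.

Otherwise the forbidden pair comes from row 1, 4 or 5, with its first graph in $G$. The odd hole of Theorem 2 has the form $(c,x),z_1,\dots,z_{k-1}$. The first coordinates of $z_1$ and $z_{k-1}$ are nonadjacent neighbors $a,b$ of $c$. Their second coordinates are adjacent to $x$. The second coordinates of the other $z_i$ are neither equal nor adjacent to $x$.

Replace each edge $uv$ of $J$ with a path $u,p,x,q,v$, and glue a separate copy of $H_0$ to it at $x$. The resulting graph $H$ is perfect and belongs to $\mathcal K$. For this edge select
$$(c,u),(a,p),(a,x),z_1,\dots,z_{k-1},(b,x),(b,q),(c,v).$$
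The properties just listed make this an induced path. It has $k+3$ inner vertices, an even number.

In both constructions the second coordinates rule out any further edges among the selected vertices, so they induce the required subdivision of $J$.

Finally, take the nonempty cliques of $H$ as assets. Their size is bounded by a constant, so their number is polynomial. For each vertex $v$, put into $\mathcal B$ the set of cliques containing $v$. This family is Helly and has conflict graph $H$, so it is priceable. Bid 1 on the products corresponding to selected vertices and 0 on all others. The optimal revenue determines the independence number of $J$. ∎

## 8 Concluding Remarks

A designer who allows single assets and wants guaranteed asset prices faces a definite trade-off between the two attributes. Both may carry hierarchies of any depth. If one attribute has even two overlapping combinations, the other may offer only singletons and disjoint packages. Once two attributes offer packages, a third can offer none.

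These conclusions concern full products and guarantees that hold for all bids. A particular set of bids may have prices even when its family is not priceable. Outside the classes of Theorem 10, a product without prices can also be manageable: two blocks combined with intervals, as in the introduction, can be handled by dynamic programming [17]. Classifying the manageable products without the assumptions of Theorem 10 is a question we leave open.
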